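# Polynomial-time recovery of random deep decoder images from few Fourier measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Un-trained generators such as the deep decoder work well for accelerated magnetic resonance imaging (MRI). However, the guarantees that tie their sample complexity to their number of parameters concern Gaussian measurements, and they presuppose that a non-convex fitting problem has been solved. We remove both restrictions for images produced by random weights. We study ReLU generators with bilinear upsampling and a linear output, having $d$ layers, $N$ parameters, an input grid of $n_0$ cells, and $n$ output pixels. Suppose the weights and biases are Gaussian, there is no normalization, and the number of channels is between $d^2\log_2 n$ and $n$. Then, with probability $0.9$, the image is recovered to any accuracy in polynomial time from $n_0Nd\,\mathrm{polylog}(n)$ random Fourier samples. This follows from a noise-robust guarantee for arbitrary weights, in which the number of samples is governed by how often the activation boundaries of different neurons come close. That guarantee is optimal up to logarithmic factors. It covers images that are recovered from $\mathrm{polylog}(n)$ samples, but whose exact recovery by wavelet or total variation minimization takes on the order of $\sqrt n$. The algorithm returns the image rather than the weights, and is not gradient descent.

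## 1 Introduction

We study the reconstruction of an $n$-pixel image $x^*$ from $m\ll n$ linear measurements
$$y=Ax^*+\eta ,$$
where $\eta$ is noise. Our main interest is MRI, where $A$ consists of rows of the Fourier matrix. Reconstruction needs an image model, and the classical choices are wavelet sparsity and small total variation. A more recent choice is the range of an un-trained network $G(\theta)$, whose weights $\theta$ are the unknowns [UVL18, HH19].

Heckel [Hec19] found that such a network, the deep decoder, outperforms both classical models on MRI data. That paper also proves that about $Nd$ Gaussian measurements suffice, up to logarithmic factors, for a generator with $N$ parameters and $d$ layers. Two gaps separate this theorem from the experiment. The theorem does not cover Fourier measurements. It also assumes a near-global minimizer of a non-convex loss, and the paper asks for a guarantee that applies to an actual algorithm.

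Later work closes these gaps only in part. Jagatap and Hegde [JH19] prove convergence of projected gradient descent, assuming that one can project onto the range of the network. Heckel and Soltanolkotabi [HS20] analyze gradient descent with Gaussian measurements for an overparameterized two-layer generator, which behaves like a linear smoother. The associated kernel is nearly diagonal in the Fourier basis, so this regime does little to fill in unobserved frequencies [Lia+24]. Najaf and Ongie [NO25] prove exact recovery from Fourier samples for global minimizers of a regularized one-hidden-layer network, when the image has either one neuron or positive output weights and a restricted set of input features.

To our knowledge, no efficient algorithm was known to attain a parameter-count bound for deep generators with unknown weights. Our contributions are the following. All of them concern ReLU generators with bilinear upsampling and a linear output.

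- We introduce the *crossing number* $\chi(\theta)$. For random biases and Lipschitz hidden channels, it is at most of order $n_0+Nd\log n$ with high constant probability, with a factor that depends on the bias density and the Lipschitz constant. Here $n_0$ is the size of the input grid. For sufficiently wide generators with Gaussian weights, it is $O(n_0Nd\log^2 n)$.
- Our main result is a polynomial-time algorithm that stably recovers every generator image with $\chi(\theta)\le s$ from $O(s\log^{13}n)$ random Fourier samples. For a random deep decoder with an input grid of constant size and between $\log_2^3 n$ and $n$ channels, this amounts to $N\,\mathrm{polylog}(n)$ samples.
- For Gaussian measurements, $O(s\log n)$ measurements give an error bound of the form in [Hec19], relative to weights with $\chi(\theta)\le s$, in polynomial time.
- The linear dependence on $s$ is necessary. Moreover, wavelet and total variation minimization need $\Omega(\sqrt n)$ measurements for exact recovery of certain generator images with $\chi(\theta)=1$.

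## 2 Generators and their crossing number

Let $M=2^L$ with $L\ge2$, and let $n=M^2$. An image is a real function on the pixels $\{0,\dots,M-1\}^2$. Throughout, $C$ and $c$ denote positive numerical constants that may change from line to line.

A *bilinear polynomial* is a linear combination of $1,u_1,u_2,u_1u_2$. For a power of two $w\le M$, the grid $w\mathbb Z^2$ divides $[0,M]^2$ into closed squares, the *$w$-cells*. We write $I_wg$ for the function that agrees with $g$ on this grid and is bilinear on every $w$-cell.

A generator has $k$ channels and meshes $M\ge w_0\ge w_1\ge\dots\ge w_d=1$, all powers of two. Its input is a fixed function $B_0=I_{w_0}B_0\colon[0,M]^2\to\mathbb R^k$, specified on a grid with $n_0=(M/w_0)^2$ cells. The layers are
$$z_i=W_i^TB_{i-1}+a_i,\qquad B_i=I_{w_i}\,\mathrm{relu}(z_i),\qquad i=1,\dots,d,\tag{1}$$
with weights $W_i\in\mathbb R^{k\times k}$ and biases $a_i\in\mathbb R^k$. The image $G(\theta)$ is the restriction of $v^TB_d+v_0$ to the pixels. There are $N=d(k^2+k)+k+1$ parameters. Two special cases are of interest.

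- **Deep decoder.** If $w_i=w_{i-1}/2$, each layer upsamples bilinearly by two, mixes the channels, and applies a ReLU. This is the two-dimensional version of the recursion in [Hec19, Sec. 3.2], with the last row and column dropped. Here $d\le L$.
- **Coordinate network.** If $w_0=M$, the input holds the pixel coordinates, and $w_1=\dots=w_d=1$, we obtain a fully connected ReLU network of arbitrary depth evaluated at the pixels.

Channel normalization applies a scalar affine map to each channel of $B_i$. It may be included in Propositions 1 and 2 and in Theorems 1 and 2 without changing the proofs.

A *dyadic square* is a set $Q=[\alpha r,(\alpha+1)r)\times[\beta r,(\beta+1)r)\subseteq[0,M)^2$, with integers $\alpha,\beta$ and side $r\in\{1,2,4,\dots,M\}$. We identify it with its pixels and write $\bar Q$ for its closure. A *partition* always means a partition of $[0,M)^2$ into dyadic squares.

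**Definition 1.** Neuron $(i,j)$ *switches* on a dyadic square $Q$ of side $r$ if $r>w_i$ and $z_{ij}$ takes both positive and negative values on $\bar Q$. Starting from $[0,M)^2$, split a square into four whenever its side exceeds $w_0$ or more than $\nu$ neurons switch on it. Let $\chi_\nu(\theta)$ be the number of squares in the resulting partition. The *crossing number* is $\chi(\theta)=\chi_1(\theta)$.

An isolated activation boundary causes no splitting, however long it is. The crossing number can be read off from a forward pass, and $\chi_\nu\le\chi\le n$ for all $\nu\ge1$.

## 3 Image representations with few crossings

We first show that generator images have a simple local description. We then show that this description is short when the biases are random.

### 3.1 Generated images have one crease per square

A *crease function* on a dyadic square of side $r$ is a function
$$p\pm I_w|q|,$$
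where $p,q$ are bilinear polynomials and $w\le r$ is a power of two. Its restriction to a dyadic subsquare is again a crease function, since it is bilinear on subsquares of side at most $w$. Let $\mathcal M_s$ be the set of images that are crease functions on each square of some partition with at most $s$ squares.

**Proposition 1.** *For every generator and all parameters, $G(\theta)\in\mathcal M_{\chi(\theta)}$.*

*Proof.* Let $Q$, of side $r\le w_0$, belong to the partition in Definition 1. As long as $w_i\ge r$, the channels of $B_i$ are bilinear on $\bar Q$, because $\bar Q$ lies in one $w_i$-cell.

In the remaining layers $\bar Q$ is a union of $w_i$-cells, so $B_i$ on $\bar Q$ depends only on $z_i$ on $\bar Q$. A neuron that does not switch satisfies either $\mathrm{relu}(z_{ij})=z_{ij}$ or $\mathrm{relu}(z_{ij})=0$ throughout $\bar Q$. Hence all channels stay bilinear until the layer of the single switching neuron, if there is one.

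That neuron has a bilinear pre-activation $q$ and outputs $(q+I_w|q|)/2$, where $w$ is the mesh of its layer. The span of $I_w|q|$ and the bilinear polynomials is fixed by $I_{w'}$ for every $w'\le w$. All later channels, and the output, therefore lie in this span. ∎

The model $\mathcal M_s$ is a relative of wedgelets [Don99] and platelets [WN03]. The operator $I_w$ reproduces the staircase pattern that upsampling leaves along a crease, and this is what makes the representation exact.

### 3.2 Random biases give few crossings

Call a scalar or vector-valued function $g$ *$\Lambda$-Lipschitz* if $\|g(u)-g(u')\|_2\le\Lambda\|u-u'\|_1/M$ on $[0,M]^2$. Distances are thus measured relative to the side of the image.

**Proposition 2.** *Fix the input and all parameters except the biases $a_{ij}$. Let the biases be independent, with densities bounded by $\rho$. Let $\mathcal E$ be the event that every $z_{ij}$ is $\Lambda$-Lipschitz. Then for $\delta\in(0,1)$,*
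$$\mathbb P\Big[\mathcal E\ \text{ and }\ \chi(\theta)>n_0+6\rho^2\Lambda^2NdL/\delta\Big]\le\delta .$$

*Proof.* Fix a dyadic square $Q$ of side $r$, and order the neurons layer by layer. Let $F_{ij}$ be the event that $z_{ij}$ is $\Lambda$-Lipschitz and neuron $(i,j)$ switches on $Q$.

The function $z_{ij}-a_{ij}$ is determined by the preceding biases. If it is $\Lambda$-Lipschitz, switching confines $a_{ij}$ to an interval of length at most $2\Lambda r/M$. So $F_{ij}$ has probability at most $2\rho\Lambda r/M$ conditionally on the preceding biases. Any two of these events therefore occur together with probability at most $(2\rho\Lambda r/M)^2$.

Each split adds three squares, and there are at most $(kd)^2/2$ pairs of neurons. Summing over the at most $L$ sides $r=2,4,\dots,w_0$ gives
$$\mathbb E\big[(\chi-n_0)1_{\mathcal E}\big]\le3\sum_r\Big(\frac Mr\Big)^2\frac{(kd)^2}2\Big(\frac{2\rho\Lambda r}M\Big)^2\le6\rho^2\Lambda^2k^2d^2L .$$
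Markov's inequality and $k^2d\le N$ conclude the proof. ∎

The use of bias densities comes from Hanin and Rolnick [HR19]. They showed that a random fully connected network with planar input has an expected density of activation regions at most quadratic in its number of neurons. For us the point is that $(kd)^2\le Nd$. In two dimensions, describing the image locally costs little more than describing the weights, so the weights need not be learned.

For the standard weight variance $2/k$ of [He+15], the Lipschitz constant does not grow with depth.

**Proposition 3.** *Consider the generator (1) with $d^2L\le k\le n$ and a fixed input with entries in $[-1,1]$. Let the entries of the $W_i$ be $\mathcal N(0,2/k)$ and those of the $a_i$ be $\mathcal N(0,1)$, all independent. The output weights are arbitrary. Then, for $\delta\in(0,1)$, with probability at least $1-\delta-1/n$,*
$$\chi(\theta)\le C\,n_0NdL^2/\delta .$$

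The proof is in Appendix B.

## 4 Compressive sensing

### 4.1 Recovery guarantees for MRI

For $\omega\in\{-M/2+1,\dots,M/2\}^2$, let $\hat h(\omega)=\sum_uh(u)e^{-2\pi\mathrm i\,\omega\cdot u/M}$. We draw $m$ frequencies $\omega^{(1)},\dots,\omega^{(m)}$ independently from the variable density
$$\mu(\omega)=\frac1{Z^2(1+|\omega_1|)(1+|\omega_2|)},$$
where $Z\le CL$ normalizes $\mu$. The measurement operator is $(Ah)_j=\hat h(\omega^{(j)})/\sqrt m$.

The algorithm compares images through their sums over rectangles. For a dyadic square $Q$ and a partition $\mathcal P$, define the seminorms
$$D_Q(h)=\max_{R\subseteq Q}\Big|\sum_{u\in R}h(u)\Big|,\qquad E_{\mathcal P}(h)=\Big(\sum_{Q\in\mathcal P}\ \sum_{\text{dyadic }Q'\subseteq Q}D_{Q'}(h)^2\Big)^{1/2},$$
where $R$ ranges over axis-parallel rectangles of pixels.

Given an image $\xi$, minimize $E_{\mathcal P}(\xi-f)$ jointly over partitions $\mathcal P$ with at most $4sL$ squares and images $f$ that are crease functions on each square of $\mathcal P$. Call a minimizing image $\Pi(\xi)$. Given a noise bound $\epsilon$, start from $x^0=0$ and iterate
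$$\xi^t\in\arg\min_\xi\big\{\|\xi-x^t\|_1:\ \|A\xi-y\|_2\le\epsilon\big\},\qquad x^{t+1}=\Pi(\xi^t).\tag{2}$$
The algorithm uses neither the input nor the architecture of the generator.

**Theorem 1.** *Let $s\in\{1,\dots,n\}$ and $m\ge CsL^{13}$. Each iteration of (2) takes time polynomial in $n$ and $m$. With probability at least $1-1/n$ over the frequencies, the following statements hold.*

*(a) For every image $x^*$, every $y=Ax^*+\eta$ with $\|\eta\|_2\le\epsilon$, and all $t\ge0$,*
$$\|x^t-x^*\|_1\le2^{-t}\|x^*\|_1+CL^3\inf_{x\in\mathcal M_s}\|x-x^*\|_1+C\sqrt s\,L^5\epsilon .$$
*In particular, the infimum may be taken over all generator images $G(\theta)$ with $\chi(\theta)\le s$.*

*(b) For all $x,x'\in\mathcal M_s$, we have $\|x-x'\|_1\le C\sqrt s\,L^4\|A(x-x')\|_2$.*

Combining part (a) with Proposition 3 gives a bound in terms of the number of parameters.

**Corollary 1.** *Let $x^*=G(\theta)$ be produced by the random generator of Proposition 3, and let $y=Ax^*$ with*
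$$m\ge C\,n_0NdL^{15}/\delta .$$
*Run (2) with $\epsilon=0$ and with $s$ equal to the bound in Proposition 3, rounded up and capped at $n$. With probability at least $1-\delta-2/n$, the iterates obey $\|x^t-x^*\|_1\le2^{-t}\|x^*\|_1$ for all $t$.*

Likewise, Proposition 2 covers arbitrary weights with randomly perturbed biases. If the pre-activations are always $\Lambda$-Lipschitz, then $C(n_0+\rho^2\Lambda^2NdL/\delta)L^{13}$ samples suffice with probability at least $1-\delta-1/n$.

Theorem 1 is proven in Appendix A. The main difficulty is that two creases on the same curve, but with different meshes, differ by a thin ridge. The spectrum of such a ridge can concentrate near a line that a sparse sampling pattern barely meets. We show that, up to terms that are easy to detect, the ridge has a single sign. Its $\ell_1$-norm is then visible in rectangle sums, which the Fourier samples do control.

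Up to logarithmic factors, part (a) has the form of the classical $\ell_1$ error bound for $s$-sparse vectors. Part (b) gives a certificate for weights found by any other method, including gradient descent. If $x^*\in\mathcal M_s$ and the computed weights satisfy the checkable condition $\chi(\hat\theta)\le s$, then
$$\|G(\hat\theta)-x^*\|_1\le C\sqrt sL^4\big(\|AG(\hat\theta)-y\|_2+\epsilon\big).$$

For generative priors the weights are known and the input is unknown [Bor+17]. In that setting, random weights make recovery from Gaussian measurements tractable [Hua+21], and Fourier guarantees depend on a coherence parameter of the network [Ber+22]. Corollary 1 is a counterpart for unknown weights and needs no coherence assumption. Fourier sampling guarantees are also known for wavelets and total variation [KW14], for shearlets [KL18], and for piecewise constant images with bandlimited edges [OJ16]. Those models do not describe generator images exactly with few parameters.

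Our result has several limitations. The exponents of the logarithms and of the running time are large, so the statement is asymptotic. The bound in Corollary 1 grows with the input size $n_0$. We sample individual frequencies rather than lines, and we do not treat a sigmoid output. Whether gradient descent on the weights achieves the same guarantee remains open.

### 4.2 Gaussian measurements allow several creases per square

A generator can form a sharp edge as the difference of two nearly equal ReLUs. Such an edge increases $\chi_1$, but by itself causes no splitting in $\chi_2$. For Gaussian measurements we can work with any fixed $\nu$.

**Theorem 2.** *Fix $\nu\ge1$, an integer $s\le n$, and an image $x^*$. Let $A$ have i.i.d. $\mathcal N(0,1/m)$ entries, with $m\ge C_\nu sL$ for a constant $C_\nu$ depending only on $\nu$, and let $y=Ax^*+\eta$. There is an algorithm, with polynomial time per iteration, such that with probability at least $1-e^{-cm}$, for all $t$,*
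$$\|x^t-x^*\|_2\le2^{-t}\|x^*\|_2+10\inf_{\theta:\ \chi_\nu(\theta)\le s}\|G(\theta)-x^*\|_2+5\|\eta\|_2 .$$

The algorithm, given in Appendix C, is projected gradient descent on a union of subspaces [Bar+10, Blu11]. The projection assumed in [JH19] is replaced by one that can be computed. For the random generators of Proposition 3, $O(n_0NdL^3/\delta)$ measurements suffice.

### 4.3 Can fewer measurements suffice?

Only logarithmic factors can be saved in Theorems 1 and 2. In this section and the next, we consider a deep decoder with $n_0=1$ and $k\ge3$, whose input channels, together with the constant function, span $u_1$ and $u_2$. This holds almost surely for an input with independent, continuously distributed entries. Since the coordinates are non-negative, the layers can pass them on unchanged without switching.

**Proposition 4.** *If $k\le M/2$, then any linear map that is injective on $\{G(\theta):\chi(\theta)\le k^2\}$ has real rank at least $k^2/4\ge N/(8L)$.*

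*Proof.* Let $K\ge k/2$ be the largest power of two with $K+1\le k$, and put $r=M/K$. Pass the coordinates to the layer with mesh $r$. Let that layer output $u_2$ and the functions $b_l=\mathrm{relu}(u_1-lr)$ for $0\le l<K$, all of which are fixed by $I_r$. Pass these on to the last layer, and set
$$z_{dj}=u_2-jr-\tfrac12+\sum_l\gamma_{jl}b_l\quad(0\le j<K),\qquad G=\sum_j\mathrm{relu}(z_{dj}).$$
Unused neurons are set to zero.

For $\gamma$ in a neighborhood of zero, $z_{dj}$ is negative for $u_2\le jr$ and positive for $u_2\ge jr+1$. So at most one neuron switches on any square of side $r$, and $\chi\le K^2$. On the pixels, $G=\sum_j1_{\{u_2\ge jr+1\}}z_{dj}$ is affine in $\gamma$. It is injective in $\gamma$, because the rows $u_2=jr+1$ successively determine $\sum_l\gamma_{jl}b_l$, and the $b_l$ are linearly independent on the pixels. The set thus contains an open subset of an affine space of dimension $K^2\ge k^2/4$. Finally, $N\le2Lk^2$. ∎

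### 4.4 Wavelet and total variation minimization need more measurements

The decoder generates the ramp $x_b(u)=\mathrm{relu}(u_1+u_2-b)$ with $\chi=1$, by applying the only switching ReLU in its last layer. Theorem 1 therefore recovers it from $O(\log^{13}n)$ Fourier samples.

**Proposition 5.** *Let $A$ be any linear map, let $b\in[M/2,M]$, and impose the constraint $Ax=Ax_b$.*

*(a) Fix a separable orthonormal wavelet basis with filter length $\ell$ and periodic boundary conditions. For all but finitely many $b$, if $x_b$ uniquely minimizes the $\ell_1$-norm of the wavelet coefficients, then $A$ has real rank at least $\sqrt n/4-\ell$.*

*(b) If $x_b$ uniquely minimizes the isotropic or anisotropic total variation, defined by forward differences within the image, then $A$ has real rank at least $\sqrt n-2$.*

*Proof.* If the objective is affine near $x_b$ along a subspace, uniqueness forces $A$ to be injective on that subspace.

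For (a), use the span of the wavelets with non-zero coefficients. Let $g_0,\dots,g_{\ell-1}$ be the high-pass filter, with $g_{\ell-1}\ne0$. Away from the boundary, the finest diagonal coefficient at position $(\alpha,\beta)$ is
$$\sum_j(g*g)_j\,\mathrm{relu}\big(2(\alpha+\beta)+j-b\big).$$
Choose $\alpha+\beta$ so that $\tau=2(\alpha+\beta)+2\ell-2-b\in(0,2]$. At least $M/4-\ell$ wavelets that do not wrap around the boundary have this value of $\alpha+\beta$. Their coefficient equals $g_{\ell-1}^2\tau+2g_{\ell-1}g_{\ell-2}\,\mathrm{relu}(\tau-1)$, which vanishes for at most one $\tau\in(0,2]$.

For (b), the total variation of an image $\varphi(u_1+u_2)$ is a fixed weighted sum of the terms $|\varphi(j+1)-\varphi(j)|$. For $x_b$, the $M-2$ increments with $M\le j\le2M-3$ equal one. Varying these increments gives the required subspace. ∎

## A Proof of Theorem 1

Write $\|h\|_\mu^2=\sum_\omega\mu(\omega)|\hat h(\omega)|^2$, which equals $\mathbb E\|Ah\|_2^2$. The proof rests on four lemmas. The first is the main geometric step.

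**Lemma 1.** *If $f,f'$ are crease functions on a dyadic square $Q$, then*
$$\|f-f'\|_{\ell_1(Q)}\le CL^2D_Q(f-f').$$

The second explains the choice of $\mu$, whose weights are essentially those of the Erdős–Turán–Koksma inequality in discrepancy theory.

**Lemma 2.** *For every image $h$ and all pairwise disjoint rectangles $R_j$,*
$$\sum_j\Big|\sum_{u\in R_j}h(u)\Big|^2\le CL^4\|h\|_\mu^2 .$$
*Consequently, $E_{\mathcal P}(h)\le CL^{5/2}\|h\|_\mu$ for every partition $\mathcal P$.*

The third is a known concentration result, stated here for coordinates bounded by one.

**Lemma 3** ([Bru+21, Thm. 1.1])**.** *There are numerical constants $\kappa,c_0,c_1>0$ with the following property. Let $X_1,\dots,X_m$ be independent copies of a random vector $X\in\mathbb C^n$ with $\|X\|_\infty\le1$. Let $T\subseteq\{h:\|h\|_1\le\sqrt K\}$, $\tau\in(0,\kappa)$, and $m\ge c_0\tau^{-2}K\log(en)\log^2(K/\tau)$. With probability at least $1-2\exp(-\tau^2m/K)$,*
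$$\sup_{h\in T}\Big|\frac1m\sum_{j=1}^m|\langle h,X_j\rangle|^2-\mathbb E|\langle h,X\rangle|^2\Big|\le c_1\tau\Big(1+\sup_{h\in T}\mathbb E|\langle h,X\rangle|^2\Big).$$

The fourth states that $\Pi$ converts accuracy in the weak norm $\|\cdot\|_\mu$ into accuracy in $\ell_1$.

**Lemma 4.** *The map $\Pi$ can be computed in polynomial time. For all images $\xi,x^*$ and all $x\in\mathcal M_s$,*
$$\|\Pi(\xi)-x^*\|_1\le CL^3\|x-x^*\|_1+C\sqrt s\,L^5\|\xi-x^*\|_\mu .$$

We now deduce the theorem. Let $K=C_0sL^{10}$ for a large numerical constant $C_0$. Apply Lemma 3 to the sampled Fourier vectors, with $T=\{h:\|h\|_\mu=1,\ \|h\|_1\le\sqrt K\}$ and a constant $\tau$ such that $2c_1\tau\le3/4$. Since $\log K\le CL$, the assumption $m\ge CsL^{13}$ suffices. With probability at least $1-1/n$, we get $\|Ah\|_2\ge1/2$ on $T$. By homogeneity, every image $h$ then obeys
$$\|h\|_\mu\le2\|Ah\|_2+\|h\|_1/\sqrt K.\tag{3}$$

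For (a), the image $x^*$ is feasible in the first step of (2). Hence $\|\xi^t-x^*\|_1\le2\|x^t-x^*\|_1$ and $\|A(\xi^t-x^*)\|_2\le2\epsilon$. Lemma 4 and (3) give
$$\|x^{t+1}-x^*\|_1\le CL^3\inf_{x\in\mathcal M_s}\|x-x^*\|_1+C\sqrt sL^5\Big(4\epsilon+\frac{2\|x^t-x^*\|_1}{\sqrt K}\Big).$$
For large $C_0$, the coefficient of $\|x^t-x^*\|_1$ is at most $1/2$, and (a) follows by induction.

For (b), let $h=x-x'$. The common refinement of the partitions of $x$ and $x'$ has at most $2s$ squares, and both images are crease functions on each of them. Lemma 1, Cauchy–Schwarz, and Lemma 2 give $\|h\|_1\le C\sqrt sL^4\|h\|_\mu$. Inserting (3) and absorbing the term $\|h\|_1/\sqrt K$ proves (b).

The first step of (2) is a second-order cone program, so the claim on running time follows from Lemma 4. As is customary, we treat convex programs as solved exactly. The argument uses only objective values and the data constraint, so a tolerance $\zeta$ in these adds $n^{O(1)}\zeta$ to the error bound. ∎

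### A.1 Proof of Lemma 1

Put $h=f-f'$ and $D=D_Q(h)$. Call a function *separately convex* if it is convex in each variable. The function $|q|$ is separately convex for bilinear $q$.

If $g$ is separately convex, then so is $I_wg$, and $I_wg\ge g$. To see this, interpolate in one variable at a time. The piecewise linear interpolant of a convex function is convex and lies above it, while in the other variable interpolation only forms convex combinations. For $w\ge w'$ it follows that
$$I_w|q|=I_w\big(I_{w'}|q|\big)\ge I_{w'}|q| .\tag{4}$$

**Step 1: the convex case.** Suppose $h$ is separately convex on a rectangle $R\subseteq Q$. By Jensen's inequality in each variable, $h(u)$ is at most the mean of $h$ over any pixel rectangle $R'\subseteq R$ centered at the pixel $u$. Thus
$$h(u)\le D/|R'|.\tag{5}$$
If $u$ is at distances $\alpha$ and $\beta$ from the nearest outermost column and row of $R$, we can take $|R'|=(2\alpha+1)(2\beta+1)$. Each pair $(\alpha,\beta)$ occurs for at most four pixels, and $\sum_{\alpha<M/2}(2\alpha+1)^{-1}\le L$. So the positive part $h_+$ sums to at most $4L^2D$ over $R$. Since $|h|=2h_+-h$,
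$$\|h\|_{\ell_1(R)}\le9L^2D.\tag{6}$$
The same bound holds if $h$ is separately concave on $R$.

After exchanging $f$ and $f'$ and changing the overall sign if necessary, $h=p+I_w|q|\pm I_{w'}|q'|$ with $w\ge w'$. With the plus sign, (6) proves the lemma. From now on,
$$h=p+I_w|q|-I_{w'}|q'| .$$

**Step 2: the boundary.** View $Q$ as a $J\times J$ array of $w$-cells. On one column of cells,
$$I_w|q|=(1-\lambda)\varphi_0(u_2)+\lambda\varphi_1(u_2),$$
where $\lambda$ is affine in $u_1$. Each $\varphi_j$ interpolates the absolute value of an affine function, so it has at most two breakpoints. The column therefore splits into at most five rectangles on which $I_w|q|$ is bilinear, and on which $h$ is thus separately concave.

By (6), the column contributes at most $45L^2D$, and the same holds for a row. The first and last $2^9$ columns and rows together contribute at most $CL^2D$. If $J\le2^{10}$, this finishes the proof.

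**Step 3: the interior.** Measuring lengths in cells, cover $[2^9,J-2^9)$ by the intervals $[2^j,2^{j+1})$ with $2^9\le2^j\le J/4$ and their mirror images. Products of these intervals cover the rest of $Q$ by at most $4L^2$ rectangles $R$. Each has its concentric triple $3\bar R$ inside $\bar Q$. It remains to prove
$$\|h\|_{\ell_1(R)}\le CD\quad\text{for each such }R.\tag{7}$$

Write $\Delta=D/|R|$. Rescale the axes so that $\bar R=[-1,1]^2$. The $w$-cells then have sides at most $2^{-8}$, and $[-2,2]^2$ is a union of cells. Let $\|\cdot\|$ be the supremum norm on $[-3,3]^2$.

Suppose first that $q$ or $q'$ has no zero in $[-2,2]^2$. Then $h$ or $-h$ is separately convex there. Each pixel of $R$ is the center of a rectangle in $[-2,2]^2$ with at least $|R|$ pixels. By (5), either $h\le\Delta$ or $-h\le\Delta$ throughout $R$, and hence $\|h\|_{\ell_1(R)}\le3D$.

Now suppose that both have a zero in $[-2,2]^2$. Name them $q_1,q_2$ so that $\|q_1\|\ge\|q_2\|$, and let $u_0\in[-2,2]^2$ be a zero of $q_1$. Let $\beta$ be the maximum of $|q_1|$ on $u_0+[-1,1]^2$. This maximum is attained at a corner, and the four corner values have mean zero. So one corner value is at least $\beta/3$ and another is at most $-\beta/3$. Both partial derivatives are bounded by $\beta$ on this box. Hence there are two squares of side $1/6$ on which $q_1\ge0$ and $q_1\le0$, respectively.

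On either square, let $\beta'$ be the maximum of $|q_2|$, attained at a corner. The partial derivatives of $q_2$ are at most $12\beta'$ in absolute value there. So $q_2$ does not change sign on the subsquare of side $1/24$ at that corner. Each of the two subsquares contains a rectangle of whole $w$-cells with sides at least $1/32$. Call these rectangles $R_+$ and $R_-$. On $R_\pm$, the function $h$ coincides with the bilinear polynomial
$$h_\pm^{\circ}=p+\sigma(\pm q_1-\sigma_\pm q_2),$$
for some signs $\sigma,\sigma_+,\sigma_-$.

We claim that $\|h_\pm^\circ\|\le C\Delta$. Halve both sides of $R_\pm$ as evenly as possible. Each of the four resulting rectangles has at least $c|R|$ pixels, and the mean of a bilinear polynomial over it is the value at its centroid. So $|h^\circ_\pm|\le C\Delta$ at four points that form a rectangle with sides at least $1/64$. Bilinear interpolation from these points proves the claim.

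If $\sigma_+=\sigma_-$, subtracting the two polynomials gives $\|q_1\|\le C\Delta$, and then $\|q_2\|,\|p\|\le C\Delta$. If $\sigma_+=-\sigma_-$, adding and subtracting them gives $\|p\|\le C\Delta$ and $\|q_1-\sigma_+q_2\|\le C\Delta$. In both cases,
$$\|p\|\le C\Delta\quad\text{and}\quad\big\||q|-|q'|\big\|\le C\Delta .$$
By (4), on $R$ we have $h\ge p+I_{w'}(|q|-|q'|)\ge-C\Delta$. Therefore
$$\|h\|_{\ell_1(R)}\le\sum_{u\in R}h(u)+2C\Delta|R|\le(1+2C)D,$$
which is (7). ∎

### A.2 Proof of Lemma 2

On functions on $\mathbb Z_M$, let $\nabla_t g(u)=g(u+t)-g(u)$ for $t=1,2,4,\dots,M/2$, and let $\nabla_M$ be the identity. Denote the Fourier multiplier of $\nabla_t$ by $\phi_t$. For integers $|j|\le M/2$,
$$\frac{1+|j|}M\le\sum_t\frac{|\phi_t(j)|^2}t .\tag{8}$$
For $j=0$, the term $t=M$ suffices. Otherwise, choose $t$ with $M/4<t|j|\le M/2$. Then $|\phi_t(j)|^2=4\sin^2(\pi tj/M)\ge2$, so this term is at least $4|j|/M$.

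Let $\Phi=\sum_jb_j1_{R_j}$. Every interval $H$ satisfies $\|\nabla_t1_H\|_2^2\le2t$. Since the rectangles are disjoint, at most four of the functions $(\nabla_t\otimes\nabla_{t'})1_{R_j}$ are non-zero at any pixel. Hence
$$\|(\nabla_t\otimes\nabla_{t'})\Phi\|_2^2\le16\,tt'\sum_jb_j^2 .$$
By (8) and Parseval's identity,
$$\frac1{n^2}\sum_\omega\frac{|\hat\Phi(\omega)|^2}{\mu(\omega)}\le Z^2\sum_{t,t'}\frac{\|(\nabla_t\otimes\nabla_{t'})\Phi\|_2^2}{tt'}\le CL^4\sum_jb_j^2 .$$
Parseval and Cauchy–Schwarz now give $|\langle h,\Phi\rangle|\le CL^2\|h\|_\mu(\sum_jb_j^2)^{1/2}$. Choosing $b_j=\sum_{u\in R_j}h(u)$ proves the first claim.

For the second, apply the first to the rectangles attaining $D_{Q'}(h)$ in the dyadic squares $Q'$ of one side length. Then sum over the $L+1$ side lengths. ∎

### A.3 Proof of Lemma 4

**Error bound.** Put $g=x^*-x$. Refine the partition of $x$ by repeatedly splitting every square $Q$ that is not a single pixel and has $\|g\|_{\ell_1(Q)}>\|g\|_1/s$. Fewer than $s$ squares of each side length are split. The resulting partition $\tilde{\mathcal P}$ thus has at most $s+3sL\le4sL$ squares.

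Let $\tilde x$ equal $x^*$ on the single-pixel squares of $\tilde{\mathcal P}$ and equal $x$ elsewhere. Then $(\tilde{\mathcal P},\tilde x)$ is a candidate in the definition of $\Pi$, and $\|x^*-\tilde x\|_1\le\|g\|_1$.

For each dyadic $Q'$ inside a square of $\tilde{\mathcal P}$, we have $D_{Q'}(x^*-\tilde x)\le\|g\|_1/s$. These quantities sum to at most $\|g\|_1$ over the squares of one side length. So $E_{\tilde{\mathcal P}}(x^*-\tilde x)^2\le(L+1)\|g\|_1^2/s$, and by Lemma 2,
$$E_{\tilde{\mathcal P}}(\xi-\tilde x)\le\Gamma:=C\sqrt{L/s}\,\|g\|_1+CL^{5/2}\|\xi-x^*\|_\mu .$$

Let $f=\Pi(\xi)$, with partition $\mathcal P$. By minimality, $E_{\mathcal P}(\xi-f)\le\Gamma$. The common refinement of $\mathcal P$ and $\tilde{\mathcal P}$ has at most $8sL$ squares $Q'$, and each of them appears in both $E_{\mathcal P}$ and $E_{\tilde{\mathcal P}}$. By Lemma 1 and Cauchy–Schwarz,
$$\|f-\tilde x\|_1\le CL^2\sum_{Q'}\big(D_{Q'}(\xi-f)+D_{Q'}(\xi-\tilde x)\big)\le CL^2\sqrt{8sL}\cdot2\Gamma .$$
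Adding $\|\tilde x-x^*\|_1$ gives the stated bound.

**Running time.** Fix a dyadic square $Q$, a mesh $w$, and the sign in the crease function. The conditions $q(u)=0$ at the $O(n)$ nodes of the $w$-grid in $\bar Q$ cut the four-dimensional space of bilinear polynomials into $O(n^3)$ closed polyhedral cones. These can be listed in polynomial time by adding one hyperplane at a time and testing feasibility with a linear program.

On each cone, $f=p\pm I_w|q|$ is linear in $(p,q)$. Introduce a variable $t_{Q'}$ for every dyadic $Q'\subseteq Q$, with the constraints $|\sum_{u\in R}(\xi-f)(u)|\le t_{Q'}$ for all rectangles $R\subseteq Q'$. Minimizing $\sum_{Q'}t_{Q'}^2$ is a convex quadratic program of polynomial size, and its minimum is attained. Taking the best cone, mesh, and sign gives the optimal cost $F(Q)$ of using $Q$ as one square of the partition.

The objective $E_{\mathcal P}^2$ is additive over squares. So the optimal cost $F(Q,j)$ of covering $Q$ with at most $j\ge1$ squares satisfies
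$$F(Q,j)=\min\Big\{F(Q),\ \min_{j_1+\dots+j_4\le j,\ j_l\ge1}\ \sum_{l=1}^4F(Q_l,j_l)\Big\},$$
where $Q_1,\dots,Q_4$ are the children of $Q$, and $F(Q,j)=0$ for a single pixel. This is the usual dynamic program on a quadtree [Don99], and it runs in polynomial time. ∎

## B Proof of Proposition 3

The partial derivatives of a bilinear interpolant are convex combinations of its difference quotients along grid edges. So $I_wg$ is $\lambda$-Lipschitz as soon as the Lipschitz inequality holds for adjacent nodes of the $w$-grid. Let $\lambda_i$ be the smallest Lipschitz constant of $B_i$. The bound on the input gives $\lambda_0\le2\sqrt{kn_0}$.

Condition on the layers before $i$. Fix adjacent nodes $u,u'$ of the $w_i$-grid, and let $b=B_{i-1}(u)-B_{i-1}(u')$, so that $\|b\|_2\le\lambda_{i-1}w_i/M$. The variables
$$Y_j=\big(\mathrm{relu}(z_{ij}(u))-\mathrm{relu}(z_{ij}(u'))\big)^2,\qquad j=1,\dots,k,$$
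are independent. Each is at most $(z_{ij}(u)-z_{ij}(u'))^2$, the square of an $\mathcal N(0,2\|b\|_2^2/k)$ variable.

The pair $(z_{ij}(u),z_{ij}(u'))$ has the same law as its negative. For all real $\alpha,\beta$,
$$\big(\mathrm{relu}(\alpha)-\mathrm{relu}(\beta)\big)^2+\big(\mathrm{relu}(-\alpha)-\mathrm{relu}(-\beta)\big)^2\le(\alpha-\beta)^2 .$$
Hence $\mathbb EY_j\le\|b\|_2^2/k$. Bernstein's inequality for sub-exponential variables [Ver18, Thm. 2.8.1] gives
$$\mathbb P\Big[\sum_jY_j>(1+\tau)\|b\|_2^2\Big]\le2\exp\big(-ck\min(\tau,\tau^2)\big).$$
For $\tau=C\sqrt{L/k}\le C/d$, this is at most $n^{-6}$.

Similarly, fix an edge of the $w_{i-1}$-grid and a neuron $j$. The increment of $z_{ij}$ along the edge is a centered Gaussian with standard deviation at most $\sqrt{2/k}\,\lambda_{i-1}w_{i-1}/M$. Its absolute value exceeds $C\sqrt{L/k}\,\lambda_{i-1}w_{i-1}/M$ with probability at most $n^{-6}$.

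There are at most $16n^3$ such events over all layers, so with probability at least $1-1/n$ none occurs. In that case $\lambda_i^2\le(1+C/d)^i\lambda_0^2\le Ckn_0$ for all $i$, and every $z_{ij}$ is $\Lambda$-Lipschitz with $\Lambda=C\sqrt{n_0L}$. Apply Proposition 2 conditionally on the weights, with this $\Lambda$ and $\rho=1/\sqrt{2\pi}$, to conclude. ∎

## C Proof of Theorem 2

**The model.** For a dyadic square $Q$ of side $r$, let $V_0$ be the space of bilinear polynomials on $\bar Q$. A *local space* is any $V_\nu$ obtained through
$$V_l=V_{l-1}+I_w\big(1_{\{g>0\}}V_{l-1}\big),\qquad l=1,\dots,\nu,$$
where each step chooses a function $g\in V_{l-1}$ and a mesh $w\le r$. Choosing $g=0$ leaves the space unchanged.

A local space has dimension at most $4\cdot2^\nu$. Each step depends on $g$ only through its signs at $O(n)$ nodes, that is, through a face of a hyperplane arrangement in bounded dimension. So there are at most $n^{C_\nu}$ local spaces for each square, and they can be listed in polynomial time.

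Suppose $r\le w_0$ and at most $\nu$ neurons switch on $Q$. Follow the proof of Proposition 1, taking the switching neurons in the order of their layers. If the channels computed so far lie in $V_{l-1}$, the next switching neuron has a pre-activation $g\in V_{l-1}$. Its output $I_w(1_{\{g>0\}}g)$ then lies in $V_l$. Since the meshes are non-increasing, all later interpolations fix $V_l$. Thus $G(\theta)$ lies in a local space on $Q$.

Let $\mathcal U$ be the set of images that lie in a local space on each square of some partition with at most $s$ squares. It contains every $G(\theta)$ with $\chi_\nu(\theta)\le s$. It is a union of at most $n^{C_\nu s}$ subspaces of dimension at most $C_\nu s$. A Euclidean projection $P_{\mathcal U}$ is computed by the dynamic program of Section A.3, with least squares over the local spaces as the cost $F(Q)$. The algorithm is
$$x^0=0,\qquad x^{t+1}=P_{\mathcal U}\big(x^t+A^T(y-Ax^t)\big).$$

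**Convergence.** The remaining argument is standard [Blu11]. For a fixed subspace $S$ with orthogonal projector $P_S$ and $m\ge C\dim S$, we have $\|P_S(A^TA-I)P_S\|\le1/4$ with probability at least $1-2e^{-cm}$ [Ver18, Thm. 4.6.1]. For $m\ge C_\nu sL$, a union bound extends this to all sums $S$ of three subspaces of $\mathcal U$.

Let $\bar x=P_{\mathcal U}x^*$, so that $\|\bar x\|_2\le\|x^*\|_2$. Since $x^*-\bar x$ does not depend on $A$, we may also assume $\|A(x^*-\bar x)\|_2\le2\|x^*-\bar x\|_2$. The total failure probability is at most $e^{-cm}$.

Put $\eta'=\eta+A(x^*-\bar x)$ and $h^t=x^t-\bar x$. The point $x^{t+1}$ is at least as close as $\bar x$ to $x^t+A^T(y-Ax^t)$. Expanding the squares gives
$$\|h^{t+1}\|_2^2\le2\big\langle h^{t+1},(I-A^TA)h^t\big\rangle+2\big\langle Ah^{t+1},\eta'\big\rangle\le\|h^{t+1}\|_2\Big(\tfrac12\|h^t\|_2+\sqrt5\,\|\eta'\|_2\Big).$$
Hence $\|h^t\|_2\le2^{-t}\|x^*\|_2+2\sqrt5\,\|\eta'\|_2$, and
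$$\|x^t-x^*\|_2\le2^{-t}\|x^*\|_2+(1+4\sqrt5)\|x^*-\bar x\|_2+2\sqrt5\,\|\eta\|_2 .$$
Finally, $\|x^*-\bar x\|_2\le\|x^*-G(\theta)\|_2$ whenever $\chi_\nu(\theta)\le s$, which proves the theorem. ∎
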